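# Treewidth Is the Privacy Threshold of Maximum and Median Consensus under Ideal Pairwise Encryption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encrypted interaction between neighbors allows a network to average its states privately. We determine how far the same tool reaches for maximum, minimum, median and threshold consensus. The network is a known connected undirected graph, and states take finitely many values. Neighbors may evaluate any two-party function through an ideal confidential interaction. Curious nodes follow the protocol but have unlimited computing power.

In this model, at most one of the components left by a coalition can keep full privacy. We prove that a protocol can guarantee such a component against every coalition of $t$ nodes if and only if $t$ is at most the treewidth $\mathrm{tw}$ of the network. Against any exact protocol, some set of at most $\mathrm{tw}+1$ nodes has distinguishing advantage at least $1/2$ on every other node. For the maximum, this is no better than a protocol without encryption.

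The positive result holds for every function. When $t$ is below the branchwidth, and in particular when $t<\frac23(\mathrm{tw}+1)$, its cost is polynomial in the network and circuit sizes, given integer node weights that depend only on the graph and $t$. At $t=\mathrm{tw}$, there are graphs on which every linear sharing scheme of the kind we use has size $2^{n^{\Omega(1)}}$, where $n$ is the number of nodes.

## I. Introduction

Consensus algorithms let a network agree on a function of its members' states without a coordinator [2]. The average is the most studied case. Many decisions are nonlinear, however. An alarm is a maximum, a robust estimate is a median, and a vote compares a sum with a threshold.

For the average, correlated noise [3], random masks on links [4] and homomorphic encryption [1] all conceal individual states. Ruan, Gao and Wang [1] confine encryption to interactions between neighbors, which avoids network-wide key management. They show that one legitimate neighbor suffices to conceal a node's state. They also adapt their interaction to maximum and minimum consensus, for which they prove convergence. This leaves open what privacy such interactions can provide for nonlinear consensus, and on which networks.

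Existing results answer other versions of this question. Yu et al. [5] bound the leakage of maximum and median consensus when all messages are overheard and nothing is encrypted. On a complete network of $n$ nodes, private links tolerate fewer than $n/2$ curious nodes [6], and pairwise oblivious transfer tolerates $n-1$ [7]. Incomplete networks of private links are studied in [8]–[10]. Closest to our setting, [11] and [12] determine which pairs need oblivious transfer when *all* pairs have private channels.

On a sparse network, a few curious nodes can surround a legitimate one. Almost-everywhere secure computation [13] therefore gives up the privacy of some legitimate nodes, and obtains protocols on suitable graph families. Graph searching has been related to secrecy against mobile eavesdroppers in [14]. To our knowledge, no exact collusion threshold was known for arbitrary graphs with confidential interactions between neighbors.

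In this paper, we find that threshold. Call a connected set of nodes *protected* if all other nodes together learn nothing about its states beyond what follows from their own states and the consensus value. For the average, all connected sets can be protected at once. For the maximum, two protected sets must overlap or be adjacent, and this turns out to be the only restriction.

Our contributions, all for honest-but-curious nodes and ideal interactions, are the following.

1. For maximum, minimum, median and threshold consensus, we characterize the families of connected sets that can be protected together. The largest tolerable coalition size is exactly the treewidth. Beyond it, a single coalition compromises every other node (Theorems 2 and 3).
2. We give protocols of polynomial cost for every coalition size below the branchwidth, and hence below $\frac23(\mathrm{tw}+1)$. They combine a new sharing scheme with a polynomial bound on the weights in a theorem of Elbracht, Kneip and Teegen [17] (Lemmas 3 and 4).
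3. We show that reaching the exact threshold is as hard as secret sharing for arbitrary monotone functions with small circuits. This gives an unconditional lower bound of $2^{n^{\Omega(1)}}$ for linear schemes (Theorem 4).
4. In the model of [12], the new scheme gives polynomial-time protocols throughout the feasible range (Corollary 2).

Sec. II presents the model and the graph theory. Sec. III describes the protocol, and Sec. IV constructs the sharing schemes that it uses. Sec. V proves the privacy guarantees and their limits. Extensions, implementation and examples follow in Secs. VI–VIII, and Sec. IX concludes.

## II. Background

### A. Consensus with Confidential Interactions

Let $G=(V,E)$ be a connected undirected graph on $n\ge2$ nodes, known to all of them. For $K\subseteq V$, let $N[K]$ consist of $K$ and its neighbors. Connected sets are nonempty, and coalition sizes satisfy $1\le t<n$.

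Node $v$ holds a state $x_v$ from a finite set, and all nodes must output $f(x)$. A protocol is a fixed finite sequence of *confidential interactions* over finite alphabets. In each interaction, the two ends of a link submit values to a prescribed, possibly randomized, function, and each end receives only its own result. A private message is a special case. The interaction of [1] is another, once its encryption is treated as ideal.

Nodes have independent private coins. A protocol has *error* $\delta$ if, for every $x$, each node outputs $f(x)$ with probability at least $1-\delta$. It is *exact* if $\delta=0$.

The *view* $\omega_v$ of a node consists of its state, coins, submissions and results. The joint law of the views factors as

$$
\Pr[\omega\mid x]=\prod_{v\in V}\phi_v(x_v,\omega_v)\prod_{uv\in E}\psi_{uv}(\omega_u,\omega_v). \tag{1}
$$

Here $\phi_v$ is the probability of the recorded coins, times the indicator that $\omega_v$ follows the protocol on state $x_v$. The factor $\psi_{uv}$ is the product, over the interactions on $uv$, of the probabilities of the recorded results given the recorded submissions.

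We call $f$ *saturating* if every two nodes $u\ne v$ admit four state vectors $x^{ab}$, $a,b\in\{0,1\}$, with the following properties. The vectors agree outside $\{u,v\}$, the state of $u$ depends only on $a$, the state of $v$ depends only on $b$, and

$$
f(x^{00})\ne f(x^{01})=f(x^{10})=f(x^{11}). \tag{2}
$$

Every order statistic on a common ordered set of at least two values is saturating. For the $k$th largest value with $k<n$, give $k-1$ other nodes a high value and the rest a low one, and let $a=1$ and $b=1$ mean high. For the minimum, reverse the order. A nonconstant threshold test on a sum of states in $\{0,\dots,M\}$ is saturating as well: either of two nodes can move the sum across the threshold, in the same direction.

### B. Treewidth and Branchwidth

A *tree decomposition* of $G$ assigns a bag of nodes to each vertex of a tree. The bags containing any given node form a nonempty subtree, and every link lies in some bag. The *treewidth* $\mathrm{tw}(G)$ is the least possible size of the largest bag, minus one.

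Two sets *touch* if they intersect or are joined by a link. A *bramble* is a family of pairwise touching connected sets. Its *order* is the least size of a set meeting all its members.

**Fact 1** (Seymour and Thomas [15]). The largest order of a bramble in $G$ is $\mathrm{tw}(G)+1$.

A *separation* is a map $\sigma:V\to\{-1,0,1\}$ with no link between a node of value $-1$ and a node of value $1$. Its order $|\sigma|$ is its number of zeros. Its *small side* is the subgraph induced by $\{\sigma\le0\}$.

A *tangle of order $t+1$* is a set $\mathcal T$ of separations of order at most $t$ with two properties. It contains one of $\sigma$ and $-\sigma$ for every such separation. No three members, distinct or not, have small sides that together cover all nodes and links.

Let $\mathrm{bw}(G)$ be the branchwidth, and put $b(G)=\max\{\mathrm{bw}(G),2\}$. We need only the following properties.

**Fact 2** (Robertson and Seymour [16]). For every $t<b(G)$, the graph $G$ has a tangle of order $t+1$. Moreover,
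$$
\tfrac23(\mathrm{tw}(G)+1)\le b(G)\le \mathrm{tw}(G)+1.
$$

## III. Confidential Consensus Protocol

The protocol keeps every intermediate value in shared form. It follows the pattern of [6] and [18], except that shares held by neighbors can also be multiplied.

A *scheme* over a finite field $\mathbb F$ is a linear space of vectors $(s,(s_v)_{v\in V})$, with $s\in\mathbb F$ and $s_v\in\mathbb F^{d_v}$, on which $s$ is not identically zero. Such a vector is a *sharing* of $s$, and $s_v$ is the share of node $v$. The *size* of the scheme is $d=\sum_v d_v$.

The scheme is *multiplicative on $G$* if there are bilinear forms $B_{uv}$ such that any two sharings satisfy

$$
ss'=\sum_{u\in V}\ \sum_{v\in N[u]}B_{uv}(s_u,s'_v). \tag{3}
$$

Given such a scheme, the nodes use four operations.

1. **Transfer.** Node $u$ sends $\mu\in\mathbb F$ to another node $v$ as follows. The ends of each link agree on a fresh uniform element, which one end adds and the other subtracts. Let $z_w$ be the net amount at node $w$, so that $\sum_w z_w=0$. Every $w\notin\{u,v\}$ floods $z_w$, and $u$ floods $z_u+\mu$. Node $v$ adds $z_v$ to the announced values.
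2. **Dealing.** A node holding $s$ chooses a uniform sharing of $s$ and transfers each share to its owner.
3. **Multiplication.** Each term of (3) with $u=v$ is computed locally. For each other term, a confidential interaction gives one end a fresh uniform element $r$ and the other end $B_{uv}(s_u,s'_v)-r$. Every node deals the sum of its pieces, and the resulting sharings are added.
4. **Opening.** Every node deals zero. These sharings are added to the sharing being opened, and all resulting shares are flooded.

Let $f$ have a Boolean circuit of size $S$, counting inputs and outputs. Each node deals the bits of its state. An AND gate is a multiplication, and a NOT gate subtracts a sharing from a fixed public sharing of $1$. The output bits are opened.

**Lemma 1.** The protocol is exact. Its cost is $S$ times a polynomial in $n$, $d$ and $\log|\mathbb F|$.

*Proof:* By (3), the values dealt in a multiplication sum to $ss'$. Hence every wire carries a sharing of its correct value. Fixing a sharing of $s'=1$ in (3) expresses $s$ as a linear function of its shares, so opening reveals it. A gate uses at most $n$ dealings and $2|E|$ product interactions, and a dealing uses at most $d$ transfers. ∎

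## IV. Theoretical Analysis of the Sharing Schemes

Call $K\subseteq V$ *essential* if some sharing of $1$ has zero shares outside $K$. Adding multiples of that sharing shows that the law of the shares dealt outside $K$ does not depend on the secret. Supersets of essential sets are essential. Any two essential sets touch, since otherwise (3) would read $1=0$.

A scheme *tolerates $t$* if, for every $C$ with $|C|\le t$, some component of $G-C$ is essential.

The first construction is replicated sharing, used in the manner of [12] and [19].

**Lemma 2.** For every bramble $\mathcal B$ there is a multiplicative scheme in which all members of $\mathcal B$ are essential. If $t\le\mathrm{tw}(G)$, some multiplicative scheme of size at most $n^{t+1}$ tolerates $t$.

*Proof:* Over $\mathbb F_2$, write $s=\sum_{K\in\mathcal B}s_K$ and give $s_K$ to every node of $K$. Setting one summand to $1$ and the others to $0$ shows that each member is essential. Since any two members $K,K'$ touch, the factors of $s_Ks'_{K'}$ are held by one node or by two neighbors. This gives (3).

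If $t\le\mathrm{tw}(G)$, Fact 1 supplies a bramble of order greater than $t$. For each set of $t$ nodes, keep one member that avoids it. The resulting scheme tolerates $t$ and has size at most $n\binom nt$. ∎

The second construction replaces the list of sets by node weights. It uses Shamir's polynomial sharing [20] at pairs of opposite points. One value of each pair belongs to a node, and the other belongs to that node's whole neighborhood.

**Lemma 3.** Let $w:V\to\mathbb Z_{\ge0}$ have total weight $W\ge1$. There is a multiplicative scheme of size at most $W(n+1)$, over a prime field of size at most $4W$, in which $K$ is essential whenever

$$
w(K)>w(V\setminus N[K]). \tag{4}
$$

*Proof:* Choose a prime $p$ with $2W<p\le4W$. The points $\pm1,\dots,\pm W$ are then distinct and nonzero in $\mathbb F_p$. List the nodes as $v_1,\dots,v_W$, with each $v$ appearing $w(v)$ times.

A sharing of $s$ comes from a polynomial $q$ of degree less than $W$ with $q(0)=s$. Node $v_j$ receives $q(j)$. The value $q(-j)$ is split into additive pieces, one for each node of $N[v_j]$. The size is at most $W(n+1)$.

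For two sharings with polynomials $q$ and $\tilde q$, the polynomial $q(z)\tilde q(-z)$ has degree at most $2W-2$. Its value at zero is the product of the secrets. By interpolation, that product is a fixed linear combination of the $2W$ values
$$
q(j)\tilde q(-j),\qquad q(-j)\tilde q(j),\qquad j=1,\dots,W.
$$
Each of these is a sum of products of an element held by $v_j$ and an element held in $N[v_j]$. This proves (3).

Now assume (4). Consider the points $j$ with $v_j\notin K$, together with the points $-j$ with $v_j\notin N[K]$. Their number is
$$
W-w(K)+w(V\setminus N[K])\le W-1.
$$
So some $q$ of degree less than $W$ vanishes at all of them and has $q(0)=1$. For each $j$ with $v_j\in N[K]$, assign the whole of $q(-j)$ to one node of $K\cap N[v_j]$. Set all other pieces to zero. This sharing of $1$ vanishes outside $K$. ∎

Elbracht, Kneip and Teegen [17] proved that every tangle is decided by some node weights. Since Lemma 3 pays for each unit of weight, we need the weights to be small. Inequality (5) below is the key step of their argument. The margin that we derive from it gives the polynomial bound.

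**Lemma 4.** If $t<b(G)$, there are nonnegative integer weights of total at most $(2t+1)n$ such that, for every $C$ with $|C|\le t$, some component $K$ of $G-C$ satisfies (4).

*Proof:* Let $\mathcal T$ be a tangle of order $t+1$, and let $\mathcal M$ be the set of its pointwise minimal members. Every member of $\mathcal T$ takes the value $1$ somewhere, since otherwise its small side would be all of $G$.

*Step 1: two minimal separations.* Let $\sigma\ne\tau$ belong to $\mathcal M$. Their pointwise minimum $\sigma\wedge\tau$ and maximum $\sigma\vee\tau$ are separations, and
$$
|\sigma\wedge\tau|+|\sigma\vee\tau|=|\sigma|+|\tau|\le2t.
$$
Minimality excludes $\sigma\wedge\tau$ from $\mathcal T$. Its negative is also excluded, because the small sides of $\sigma$, $\tau$ and $-(\sigma\wedge\tau)$ cover $G$. Indeed, a node or link on which $\sigma$ or $\tau$ takes the value $-1$ lies in the corresponding small side, and every other node or link lies in the third.

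Hence $|\sigma\wedge\tau|\ge t+1$ and $|\sigma\vee\tau|\le t-1$. Counting the nodes at which exactly one of $\sigma,\tau$ vanishes gives

$$
\sum_{v:\sigma(v)=0}\tau(v)+\sum_{v:\tau(v)=0}\sigma(v)
=|\sigma\wedge\tau|-|\sigma\vee\tau|\ge2. \tag{5}
$$

For $\sigma=\tau$ the left side is zero.

*Step 2: a margin.* Take any probability distribution on $\mathcal M$, and let $\lambda$ be its largest point mass. Put
$$
\gamma=\max\{0,\ \max_v\mathbb E\,\sigma(v)\}.
$$
Average (5) over independent $\sigma$ and $\tau$. Each sum on the left has expectation at most $t\gamma$, so
$$
t\gamma\ge\Pr[\sigma\ne\tau]\ge1-\lambda.
$$
A node at which the most likely separation equals $1$ shows that $\gamma\ge2\lambda-1$. Together these give $\gamma\ge1/(2t+1)$.

By the minimax theorem, some probability vector $\pi$ on $V$ satisfies $\sum_v\pi(v)\sigma(v)\ge1/(2t+1)$ for all $\sigma\in\mathcal M$. The same holds for all $\sigma\in\mathcal T$, since each dominates a minimal member. Set $w(v)=\lfloor(2t+1)n\,\pi(v)\rfloor$. Each of the $n$ rounding errors is less than one, so

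$$
\sum_v w(v)\sigma(v)>0\qquad\text{for all }\sigma\in\mathcal T. \tag{6}
$$

*Step 3: the component.* Fix $C$ with $|C|\le t$. Among the members of $\mathcal T$ with zero set $C$, choose one whose positive set $K$ is minimal. Then $K$ is a nonempty union of components of $G-C$.

Suppose that $K$ splits into two such unions $K_1$ and $K_2$. By minimality, $\mathcal T$ contains the separations with zero set $C$ whose small sides are induced by $C\cup K_1$ and $C\cup K_2$. Together with the small side on $V\setminus K$, these cover $G$, which is impossible. Thus $K$ is a single component.

Let $\sigma_K$ be $1$ on $K$, $0$ on $N[K]\setminus K$, and $-1$ elsewhere. Its order is at most $t$. The subgraphs induced by $N[K]$ and $V\setminus K$ cover $G$, so $-\sigma_K\notin\mathcal T$. Hence $\sigma_K\in\mathcal T$, and (6) for $\sigma_K$ is (4). ∎

## V. Analysis of Privacy

### A. Privacy Guarantees

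Write $\Delta_C(x,x')$ for the total variation distance between the joint views of $C$ on states $x$ and $x'$.

**Definition 1.** For disjoint sets $K$ and $C$, the *leakage* $L(K\mid C)$ is the maximum of $\Delta_C(x,x')$ over all $x,x'$ that agree outside $K$ and satisfy $f(x)=f(x')$. A connected set $K$ is *protected* if $L(K\mid V\setminus K)=0$. A protocol is *$t$-resilient* if, for every $C$ with $|C|\le t$, some component of $G-C$ is protected.

For a coalition that does not disconnect the network, this is the usual perfect privacy of all legitimate nodes. For one that does, Theorem 3 will show that one protected component is the most that a saturating function allows.

**Theorem 1.** The protocol of Sec. III protects every connected essential set.

*Proof:* Let $K$ be such a set, and call $V\setminus K$ the outside.

Consider a transfer with $u,v\in K$. Shifting the link elements along a path from $u$ to $v$ within $K$ changes only $z_u$ and $z_v$. Any change in $\mu$ can therefore be absorbed without changing an announcement or an element known outside. So the outside's observations have a law independent of $\mu$. If $u$ or $v$ is outside, the outside knows $\mu$ in any case, and can generate its observations from $\mu$ and fresh coins. We may thus regard transfers as private channels.

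Condition on the entire past of the execution. When a node of $K$ deals, the outside shares have a fixed law, because $K$ is essential. In a product interaction with exactly one end outside, that end receives a uniform element. Operations performed by outside nodes alone use only their own views and fresh randomness.

It remains to consider the opening of a value $y$. Two sharings of $y$ that agree outside differ by a sharing of zero that vanishes outside. This difference can be absorbed into the uniform sharing of zero dealt by a fixed node of $K$. Hence the law of everything seen outside during the opening depends only on $y$ and the outside shares.

At each step, therefore, the law of the new observations is determined by the outside's earlier view and $f(x)$. By induction, the law of its whole view depends only on $x_{V\setminus K}$ and $f(x)$. ∎

**Theorem 2.** Let $f$ be any function with a circuit of size $S$.

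(a) For every bramble, some exact protocol protects every connected set that contains a member of the bramble.

(b) If $t\le\mathrm{tw}(G)$, there is an exact $t$-resilient protocol of cost $S\,n^{O(t)}$.

(c) If $t<b(G)$, and in particular if $t<\frac23(\mathrm{tw}(G)+1)$, there is an exact $t$-resilient protocol of cost $S\,n^{O(1)}$. The exponent is absolute, and the protocol uses node weights that depend only on $G$ and $t$.

*Proof:* Apply Lemma 1 and Theorem 1. Parts (a) and (b) use the schemes of Lemma 2. Part (c) uses Lemma 3 with the weights of Lemma 4, which gives a scheme of size at most $(2t+1)n(n+1)$. ∎

*Remark 1:* We do not claim that the weights of Lemma 4 can be found in polynomial time. Unit weights need no design step, and they already protect every connected set of more than $n/2$ nodes.

### B. Privacy Limits

The next lemma is a quantitative form of the two-party argument in [11] and [21].

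**Lemma 5.** Consider a protocol with error $\delta$. Let $K\ni u$ and $K'\ni v$ be sets that do not touch, and let the vectors $x^{ab}$ satisfy (2) for $u,v$. Then
$$
\Delta_{V\setminus K}(x^{11},x^{01})+\Delta_{V\setminus K'}(x^{11},x^{10})\ge1-2\delta.
$$

*Proof:* Call the two distances $\varepsilon$ and $\varepsilon'$. The set $M=V\setminus(K\cup K')$ is nonempty, since $G$ is connected. Let $P_{ab}$ be the law of its view on $x^{ab}$. The distances from $P_{11}$ to $P_{01}$ and to $P_{10}$ are at most $\varepsilon$ and $\varepsilon'$.

No factor of (1) involves both $K$ and $K'$. Summing over their views gives $P_{ab}(\omega)=\alpha_a(\omega)\beta_b(\omega)$, and hence $P_{00}P_{11}=P_{01}P_{10}$.

Where $P_{11}>0$, put $\xi=\min\{1,P_{01}/P_{11}\}$ and $\eta=\min\{1,P_{10}/P_{11}\}$. Then
$$
\min\{P_{00},P_{11}\}\ge P_{11}\,\xi\eta\ge P_{11}(\xi+\eta-1).
$$
Summing over $\omega$ shows that $P_{00}$ and $P_{11}$ are at distance at most $\varepsilon+\varepsilon'$. The output of any node in $M$ distinguishes them with advantage at least $1-2\delta$. ∎

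**Theorem 3.** Let $f$ be saturating, and consider any protocol with error $\delta<1/2$.

(a) Its protected sets form a bramble.

(b) There is a set $C$ of at most $\mathrm{tw}(G)+1$ nodes such that
$$
L(\{u\}\mid C)\ge\tfrac12-\delta\qquad\text{for every }u\notin C.
$$

Consequently, a family of connected sets can be protected together if and only if it is a bramble, and a $t$-resilient protocol exists if and only if $t\le\mathrm{tw}(G)$.

*Proof:* Let $\mathcal B$ consist of the connected sets $K$ that contain a node $u$ with $L(\{u\}\mid V\setminus K)<1/2-\delta$. By Lemma 5, any two members touch. Every protected set belongs to $\mathcal B$, which proves (a).

By Fact 1, some set $C$ of at most $\mathrm{tw}(G)+1$ nodes meets every member of $\mathcal B$. Let $u\notin C$, and let $K$ be its component in $G-C$. Then $K\notin\mathcal B$, so $L(\{u\}\mid V\setminus K)\ge1/2-\delta$.

We show that $C$ alone has this advantage. Put $R=V\setminus(K\cup C)$ and fix the states outside $K$. No link joins $K$ to $R$, so (1) gives
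$$
\Pr[\omega_C,\omega_R\mid x]=\alpha(\omega_C,x_K)\,\beta(\omega_C,\omega_R).
$$
The nonnegative factor $\beta$ does not depend on $x_K$. Summing over $\omega_R$ therefore preserves the distance between any two such laws. Thus $\Delta_C(x,x')=\Delta_{V\setminus K}(x,x')$ whenever $x$ and $x'$ agree outside $K$. This proves (b).

The two equivalences follow from (a), (b) and Theorem 2. ∎

*Remark 2:* For the maximum, the constant $1/2$ is sharp and requires no encryption. Fix an ordering of the nodes, and let a public coin decide whether to reverse it. Go through the possible values from the top. At each value, the nodes announce in order whether they hold it, and the protocol stops at the first positive answer.

Changing $x_u$ without changing the maximum affects this transcript only if $u$ precedes all other maximizers. That has probability at most $1/2$, so $L(\{u\}\mid C)\le1/2$ for all $C$ and $u\notin C$. Against the coalition in Theorem 3, no exact protocol improves on this value for even one node.

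**Corollary 1.** For a saturating function, all connected sets of at least two nodes can be protected together if and only if every two links of $G$ touch.

*Proof:* Apply Theorems 2(a) and 3(a) to the family of links. ∎

Thus one legitimate neighbor cannot guarantee full privacy in maximum consensus, even on a ring of six nodes. This does not conflict with the privacy theorem of [1], which concerns the average.

### C. The Cost of the Exact Threshold

Let $g$ be a nonconstant monotone Boolean function on the subsets of $[m]=\{1,\dots,m\}$. A *perfect secret-sharing scheme* for $g$ distributes a secret bit among $m$ participants. The shares of a set $I$ determine the bit if $g(I)=1$ and are independent of it otherwise.

A *monotone span program* for $g$ assigns vectors to the participants, so that those of $I$ span a fixed target vector exactly when $g(I)=1$. Its size is the number of vectors.

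**Fact 3** (Pitassi and Robere [22]). There are monotone functions of $m$ variables with circuits of polynomial size whose monotone span programs, over every field, have size $2^{m^{\Omega(1)}}$.

**Theorem 4.** Let $g$ have a circuit of size $S\ge m$. There is a connected graph $G$ with $S^{O(1)}$ nodes for which the following hold.

(a) Every exact $\mathrm{tw}(G)$-resilient protocol for the maximum of binary states yields a perfect secret-sharing scheme for $g$. Each share consists of views of nodes in one execution.

(b) Every multiplicative scheme of size $d$ that tolerates $\mathrm{tw}(G)$ yields a monotone span program for $g$ of size at most $d$ over the same field.

In particular, there are $n$-node graphs on which all schemes as in (b) have size $2^{n^{\Omega(1)}}$.

*Proof:* We may assume that $g$ is self-dual, meaning that $g([m]\setminus I)=1-g(I)$. Otherwise, add two variables $\alpha,\beta$ and use
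$$
(\alpha\wedge\beta)\vee(\alpha\wedge g(I))\vee(\beta\wedge\neg g([m]\setminus I)).
$$
Setting $\alpha=1$ and $\beta=0$ recovers $g$, and both conclusions survive this restriction.

*Step 1: encoding the circuit.* Take gates of fan-in at most two. Form an auxiliary graph $\Gamma$ with one part for each input and one for each gate. The part of input $k$ has two vertices, one for each value, and $y_k$ denotes the vertex for value $1$. The part of a gate consists of the valid assignments to its wires, with the circuit's output required to be $0$. Vertices in different parts are adjacent when they agree on common wires.

Let $r$ be the number of parts. The $r$-cliques $Q$ of $\Gamma$ correspond to the sets $I$ with $g(I)=0$, through $I=\{k:y_k\in Q\}$. Also $r\ge2$, and $\Gamma$ has more than $r$ vertices.

*Step 2: the network.* As in the hardness proof for treewidth in [23], the network consists of two cliques $X$ and $Y$. We divide $Y$ into *up blocks* and $X$ into *down blocks*. Joining two blocks means adding all links between them. Put $D=m+\binom r2$ and take the following blocks, where $y\ne z$ range over the vertices of $\Gamma$ and $k\in[m]$.

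| Block | Type | Size | Joined to |
|---|---|---|---|
| $P$ | up | $H$ | |
| $[y]$ | up | $(2r-1)D$ | |
| $c_k$ | up | $1$ | |
| $[yz]$, one per unordered pair | down | $2D+1$ if $yz$ is an edge of $\Gamma$, else $2D$ | $P,[y],[z]$ |
| $\hat c_k$ | down | $1$ | $c_k,[y_k]$ |
| $a_k$ | up | $h$ | |
| $b_k$ | down | $h$ | $a_k,c_k$ |

The first five rows form the *left half*. Add a copy of it, the *right half*, with up and down exchanged. Join $a_k$ to the copy of $c_k$, and join every left up block to every right down block. Exchanging the halves, and each $a_k$ with $b_k$, is a symmetry of $G$ that swaps $X$ and $Y$.

Let $Z$ be the total size of both halves, excluding $P$ and its copy $P'$. Set $h=2Z+1$ and $H=h+m$. Define
$$
\varphi(j)=(2r-1)D(j+1)-Dj(j-1),\qquad \theta=H+\varphi(r)-\binom r2 .
$$
Then $\varphi(j)=\varphi(r)-D(j-r)^2$ and $H\le\theta\le H+Z$.

A *schedule* places the blocks one at a time, with each down block after all up blocks joined to it. Its *height* at a given time is the size of the placed up blocks minus the size of the placed down blocks. Reversing a schedule and applying the symmetry gives a schedule with the same heights in reverse order.

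*Step 3: every schedule exceeds height $\theta$.* Suppose that one does not. Let $T_1$ be the first time at which $P$ and at least $r+1$ left blocks $[y]$ are placed. The block placed at $T_1$ is a left up block, so no right down block has been placed. Each pair $a_k,b_k$ and each pair $c_k,\hat c_k$ contributes a nonnegative amount to the height.

If the block placed at $T_1$ were $P$, no block $[yz]$ would be placed. The height would then be at least $H+(2r-1)D(r+1)>\theta$. So the block placed at $T_1$ has the form $[y]$, and the earlier blocks of this form give a set $Q$ of exactly $r$ vertices. If $Q$ spans $e(Q)$ edges, the height is at least
$$
H+\varphi(r)-e(Q)+\#\{k:\ c_k\text{ is placed and }\hat c_k\text{ is not}\}.
$$
Hence $Q$ is a clique, and $y_k\in Q$ whenever $c_k$ is placed. By monotonicity, the set $I_1=\{k:b_k\text{ is placed by }T_1\}$ satisfies $g(I_1)=0$.

Symmetrically, let $T_2$ be the last time at which $P'$ and at least $r+1$ right copies of blocks $[y]$ are unplaced. The set $I_2=\{k:a_k\text{ is unplaced at }T_2\}$ satisfies $g(I_2)=0$. The block following time $T_2$ is a right down block, so $T_1\le T_2$.

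Since $g$ is monotone and self-dual, some $k$ lies outside $I_1\cup I_2$. At some time in $[T_1,T_2]$, therefore, $a_k$ is placed and $b_k$ is not. At that time $P$ is placed and $P'$ is not. The height is at least $H+h-Z>\theta$, a contradiction.

*Step 4: the treewidth is at least $|X|+\theta$.* In any tree decomposition, each of the cliques $X$ and $Y$ lies in a bag. Number the bags along the tree path from a bag containing $X$ to one containing $Y$. Each node of $X$ occupies an initial segment of this path, and each node of $Y$ a final segment. The segments of adjacent nodes overlap, by the Helly property of subtrees.

Give an up block the first index at which all its nodes are present. Give a down block the last such index. Sorting by index, with up blocks first among ties, yields a schedule. When an up block is placed, the bag at its index contains all placed up blocks and all unplaced down blocks. Its size is therefore at least $|X|$ plus the height. Step 3 now gives $\mathrm{tw}(G)\ge|X|+\theta$.

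*Step 5: a partial schedule when $g(I)=0$.* First place $c_k,a_k,b_k$ for each $k\in I$ in turn. The height stays at most $m+h\le\theta$.

Next place $P$, and then the left blocks $[y]$, starting with the clique that corresponds to $I$. After each, place all left down blocks that have become available. Just after the $(j+1)$st block $[y]$, the height is at most $H+\varphi(j)+m$. For $j\ne r$ this is at most $\theta$. For $j=r$, all $\hat c_k$ with $k\in I$ and all pair blocks of the clique are already placed, so the height equals $\theta$.

After the last pair block, the height is at most $\theta-1$. Finally, place $c_k,\hat c_k$ for each $k\notin I$ in turn. The height has never exceeded $\theta$. The placed down blocks and the unplaced up blocks now form the sets
$$
L_I=(\text{left down blocks})\cup\bigcup_{k\in I}b_k,\qquad
R_I=(\text{right up blocks})\cup\bigcup_{k\notin I}a_k .
$$
We use this notation for every $I$. The sets $L_I$ and $R_I$ never touch.

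*Step 6: the protected side computes $g$.* Let $\mathcal B$ be the family of protected sets in case (a), and the family of connected essential sets in case (b). It is a bramble. By Step 4, it contains a component of $G-C$ whenever $|C|\le|X|+\theta$.

Along the schedule of Step 5, let $L^j$ be the union of the down blocks placed by time $j$, and $R^j$ the union of the up blocks not yet placed. The remaining nodes number at most $|X|+\theta$. Deleting them leaves the two non-touching cliques $L^j$ and $R^j$, so one of these belongs to $\mathcal B$.

Since $L^0$ is empty, $R^0\in\mathcal B$. Since $L^{j+1}$ does not touch $R^j$, induction gives $R^j\in\mathcal B$ for every $j$. Using the symmetry and self-duality for the second implication, we obtain

$$
g(I)=0\ \Rightarrow\ R_I\in\mathcal B,\qquad
g(I)=1\ \Rightarrow\ L_I\in\mathcal B. \tag{7}
$$

Put $U=V\setminus R_\emptyset$, so that $V\setminus R_I=U\cup\bigcup_{k\in I}a_k$.

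For (a), fix nodes $u\in L_\emptyset$ and $v\in R_{[m]}$. Run the protocol with $x_u=1$, with $x_v$ equal to the secret, and with all other states zero. Participant $k$ receives the views of $U\cup a_k$. If $g(I)=0$, then $R_I$ is protected, so the shares of $I$ are independent of the secret. If $g(I)=1$, then $L_I$ is protected. Lemma 5 then shows that the laws of these shares for the two secrets are at distance one.

For (b), regard the secret and the share coordinates as linear forms on the scheme. If $g(I)=0$, then $R_I$ is essential, so the forms held by $V\setminus R_I$ do not span the secret. If $g(I)=1$, substitute into (3) a sharing of $s'=1$ supported on $L_I$. This expresses the secret through forms held by $N[L_I]\subseteq V\setminus R_I$. The forms held by the blocks $a_k$, taken modulo those held by $U$, are therefore a span program for $g$.

The last assertion follows from Fact 3. ∎

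## VI. Extensions

### A. Privacy of the Remaining Components

The unprotected components need not disclose individual states. Suppose that $f(x)=F(\sum_v\chi_v(x_v))$, where the maps $\chi_v$ take values in a finite abelian group. Every symmetric function has this form, with the sum representing the histogram of the states.

Let each node first add to $\chi_v(x_v)$ a mask $z_v$ formed from uniform link elements, as in [4]. Then run the protocol on the masked values to compute $F$ of their sum. Connected essential sets remain protected, because the masked values outside such a set do not depend on its states.

In addition, every connected set $K$ reveals at most $\sum_{v\in K}\chi_v(x_v)$. Any change in $x_K$ that preserves this sum can be absorbed by the link elements on a spanning tree of $K$, leaving all masked values unchanged.

For the average of bounded integers, this partial sum is implied by the output and the outside states. All connected sets are then protected, on every connected graph.

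### B. Networks with Few Oblivious-Transfer Links

In [12], all pairs of nodes have private channels, while oblivious transfer is available only on the links of a graph $G$. For $t\ge n/2$, that work shows that oblivious transfer between all pairs can be realized against $t$ curious nodes exactly when every two disjoint sets of $n-t$ nodes are joined by a link. To our knowledge, protocols of polynomial cost were not known throughout this range.

**Corollary 2.** In that model and under that condition, every circuit of size $S$ can be evaluated with perfect privacy against any $t$ honest-but-curious nodes, in time polynomial in $n$ and $S$.

*Proof:* Use Lemma 3 with unit weights. Its proof does not require $G$ to be connected. The set $K$ of legitimate nodes has at least $n-t$ members. The condition gives $|V\setminus N[K]|<n-t$, so $K$ is essential. Theorem 1 uses connectivity only for transfers, which the private channels now provide. Each product interaction can be realized perfectly from oblivious transfer [24]. ∎

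## VII. Implementation Details

Apart from private messages, the protocols need only one interaction. It converts elements $a,b\in\mathbb F_p$, held by two neighbors, into uniform additive pieces of $ab$.

Paillier encryption [25] provides this in the standard way. The holder of $a$ sends its encryption. The holder of $b$ chooses $r$ uniformly from $\{0,\dots,2^\kappa p^2-1\}$ and returns a rerandomized encryption of $ab+r$. The pieces are $(ab+r)\bmod p$ and $-r\bmod p$.

A Paillier modulus larger than $(2^\kappa+1)p^2$ prevents overflow. The decrypted integer is within distance $2^{-\kappa}$ of uniform on the range of $r$. As in [1], keys and ciphertexts travel only between neighbors. The perfect guarantees of the ideal model become computational ones under this implementation.

## VIII. Examples and Comparison

The table compares the threshold with the usual requirement that the coalition must not disconnect the legitimate nodes.

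| Network | Largest $t$ that cannot disconnect it | Exact threshold | Reached at polynomial cost |
|---|---|---|---|
| Tree, $n\ge3$ | $0$ | $1$ | $1$ |
| Ring, $n\ge4$ | $1$ | $2$ | $2$ |
| $k\times k$ grid, $k\ge3$ | $1$ | $k$ | $k-1$ |
| Bounded-degree expander | $O(1)$ | $\Theta(n)$ | $\Theta(n)$ |
| Complete graph | $n-1$ | $n-1$ | $n-1$ |

The first two rows use Theorem 2(b), the next two use Theorem 2(c), and the last uses Lemma 3 with unit weights.

Planar graphs have treewidth $O(\sqrt n)$. On a planar network, therefore, every exact protocol for the maximum or the median in our model admits a coalition of $O(\sqrt n)$ nodes with advantage at least $1/2$ on each other node.

## IX. Discussions and Conclusions

With ideal confidential interactions between neighbors, the privacy of maximum, minimum, median and threshold consensus is governed by the brambles of the network. Treewidth is the exact collusion threshold. Polynomial cost suffices below the branchwidth, whereas linear schemes can require size $2^{n^{\Omega(1)}}$ at the threshold itself.

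The impossibility results concern protocols that use cryptography only inside such interactions. They do not exclude computationally secure protocols that relay ciphertexts across the network. If ideal interactions are allowed between all nodes at most $\ell$ hops apart, the theorems apply to the graph that joins those pairs.

We have not treated active attackers or unknown topologies. The largest fraction of the treewidth that can always be reached at polynomial cost also remains open. Theorem 2 shows that it is at least $2/3$ asymptotically.
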